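# Finding the Minimum Norm Solution of a Linear Program in Few Passes over Its Columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow, Qi and Qi compute the minimum norm solution of a linear program with $m$ equations and $n$ variables by a Newton method in $m$ unknowns. Their finite termination theorem needs a rank condition and a sufficiently large parameter. It does not bound the number of iterations, each of which reads all $n$ columns. We give a randomized method which, for every solvable program, finds the exact minimum norm solution and the least admissible parameter. In exact real arithmetic it stores $(m\log n)^{O(1)}$ numbers and makes an expected number of
$$O\big(\min\{m^2\log(n\kappa),\ m^3\log(n\kappa^*)\}\big)$$
passes over the columns. Here $\kappa$ is the circuit imbalance of the columns in the support of the solution, and $\kappa^*$ is its infimum over all column scalings. The number of passes is therefore bounded independently of the right-hand side and the costs. For a diagonally weighted norm it is also bounded independently of the weights.

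**Key Words.** Linear programs, minimum norm solution, finite termination, active set method, circuit imbalance, multi-pass algorithms.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have columns $a_1,\dots,a_n$, where $n\ge\max\{m,2\}$. We study the linear program
$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0, \tag{1}$$
whose dual is
$$\max\ b^T\lambda\quad\text{s.t.}\quad A^T\lambda\le c. \tag{2}$$
Our only assumption is that (1) has a solution. We write $x^*$ for the solution of least Euclidean norm and $S$ for its support.

Starting from a characterization by Smith and Wolkowicz [19], Kanzow, Qi and Qi [13] introduced the convex function
$$f_r(\lambda):=\tfrac12\|[A^T\lambda-rc]_+\|^2-b^T\lambda .$$
Once $r$ exceeds an unknown threshold, every minimizer $\lambda_r$ of $f_r$ satisfies $x^*=[A^T\lambda_r-rc]_+$. Their main result [13, Theorem 3.6] concerns a generalized Newton method for $f_r$. If $r$ is large enough and $A_S$ has rank $m$, the method terminates from any iterate sufficiently close to the minimizer.

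This approach is attractive when $m\ll n$. The expensive operation is then a *pass*, that is, one sequential reading of the pairs $(a_i,c_i)$, and each Newton iteration needs at least one pass. Finite termination does not make the number of passes small. For an example of a kind familiar from projection onto the simplex [5], take
$$m=1,\quad A=(1,\dots,1),\quad b=r=1,\quad c_1=0,\quad c_i=i!\ \ (i\ge2).$$
The hypotheses of [13] hold. From $\lambda>n!$, however, the undamped Newton iteration drops one index at a time and takes $n$ steps.

Other Newton methods for such functions are studied in [14, 16], and Ding, Feng and Li [8] prove global and superlinear convergence in the degenerate case. The threshold for $r$ is characterized in [10] for bounded feasible sets.

Complexity bounds independent of $b$ and $c$ go back to Tardos [20] and to Vavasis and Ye [22]; see [7] for a scaling invariant version. Bounds of this type for quadratic objectives appear in [9, 11, 23] and, most recently, in the work of Cui, Li and Miao [6]. The last paper handles integer matrices and arbitrary separable convex quadratic objectives by solving up to $n$ quadratic programs in $n$ variables. In all these results the iteration bound grows at least linearly with $n$.

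Megiddo and Tamir [17] obtain linear time for fixed $m$, with a constant that is not polynomial in $m$. The program (1) itself can be solved in $O(m\log n)$ passes by Clarkson's algorithm [2, 4]. That algorithm relies on an optimal solution with at most $m$ positive components, whereas $x^*$ may have $n$ of them.

We show that $x^*$ can nevertheless be found in a number of passes that is polynomial in $m$ and logarithmic in $n$ and in a condition number of the matrix. The *circuit imbalance* $\kappa(A)$ is the largest ratio $|g_i/g_j|$ of nonzero entries of a nonzero vector $g\in\ker A$ with minimal support. It is $1$ if the kernel is trivial. Following [7], we put $\kappa^*(A):=\inf_D\kappa(AD)$, where $D$ ranges over the positive diagonal matrices. Neither quantity increases when columns are deleted. Our main result, Theorem 5.4, bounds the expected number of passes by
$$O\big(\min\{m^2\log(n\kappa(A_S)),\ m^3\log(n\kappa^*(A_S))\}\big). \tag{3}$$
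The method needs no rank condition, no strictly feasible point, and no estimate of $r$ or of a condition number. We know of no earlier exact method for this problem whose number of passes is independent of $b$ and $c$ and polynomial in $m$, $\log n$ and $\log\kappa(A)$.

As in [6, 20, 23], approximate solutions are used to certify that components of $x^*$ are positive. The new step is to test every column in the metric of the Newton matrix formed by the columns already certified. We show that the number of iterations is then governed by $m$ rather than by $|S|$, whatever the scaling of the columns.

Section 2 removes the parameter. Section 3 treats subproblems with few columns, and Section 4 uses them for approximate minimization. Section 5 contains the method and the main theorem, and Section 6 contains some closing remarks.

Some notation and conventions follow. We write $[x]_+$ for the componentwise positive part, $\|\cdot\|$ for the Euclidean norm, and $A_I$ for the submatrix with columns in $I$. Arithmetic operations, square roots and comparisons of real numbers are exact and have unit cost, as does tossing a coin with a given bias. Storage is counted in real numbers and excludes the read-only list of pairs $(a_i,c_i)$.

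## 2 Parameter-Free Reformulation

We use two known results on linear programs.

**(F1)** A linear program with real data and at most $q$ variables and constraints can be solved with $q^{O(1)}$ operations. See [15, Theorem 1], where the first such algorithm is credited to OpenAI.

**(F2)** A linear program with $d\le m+1$ variables and $O(n)$ constraints, which can be generated during a pass, can be solved in an expected number of $O(m\log n)$ passes [2, 4]. The algorithm stores $(m\log n)^{O(1)}$ numbers and solves linear programs of size $m^{O(1)}$ between passes. For an infeasible program it finds an infeasible subsystem of at most $d+1$ constraints.

Fact (F1) is needed only for the operation counts. Our bounds on passes and storage remain valid if the small linear programs are solved by the simplex method.

For a matrix $G$ with $m$ rows, consider the problem
$$\min\ \tfrac12\|y\|^2\quad\text{s.t.}\quad Gy=b,\ y\ge0, \tag{4}$$
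and the function $\varphi(\lambda):=\frac12\|[G^T\lambda]_+\|^2-b^T\lambda$. We first record their duality.

**Lemma 2.1** *Let (4) be feasible, with solution $y^*$. For feasible $y$ and $u=G^T\lambda$,*
$$\tfrac12\|y\|^2+\varphi(\lambda)=\tfrac12\|y-[u]_+\|^2+y^T[-u]_+ . \tag{5}$$
*The function $\varphi$ attains its minimum $-\frac12\|y^*\|^2$, and*
$$\|[G^T\lambda]_+-y^*\|^2\le2(\varphi(\lambda)-\min\varphi). \tag{6}$$

**Proof.** Substituting $b^T\lambda=y^Tu$ gives (5). The optimality conditions of (4) provide $\lambda^*$ with $y^*=[G^T\lambda^*]_+$, and the right-hand side of (5) vanishes at $(y^*,\lambda^*)$. The remaining statements follow by taking $y=y^*$. □

The next result replaces (1) by a regular problem of the form (4).

**Lemma 2.2** *In an expected number of $O(m^2\log n)$ passes one can find a solution $\bar\lambda$ of (2), a subspace $L\ni b$, and a set $I_0$ of at most $2m+1$ indices from*
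$$I:=\{i\mid a_i^T\bar\lambda=c_i,\ a_i\in L\}$$
*with the following properties. The solutions of (1) are the feasible vectors supported in $I$, and*
$$v\in L,\quad A_{I_0}^Tv\le0,\quad b^Tv\ge0\quad\Longrightarrow\quad v=0. \tag{7}$$

**Proof.** Compute $\bar\lambda$ by (F2) and start with $L=\mathbb R^m$. The description of the solution set holds by complementary slackness.

In one pass, choose $B\subseteq I$ such that $A_B$ is a basis of the span of $A_I$. Replace $L$ by this span, which contains $b$. Put $e=\sum_{i\in B}a_i$ and apply (F2) to the system
$$A_I^Tv\le0,\qquad b^Tv\ge0,\qquad e^Tv\le-1.$$

Suppose it has a solution $v$. Every solution $x$ of (1) satisfies $0\le b^Tv=\sum_{i\in I}x_ia_i^Tv$, so $x_i=0$ whenever $a_i^Tv<0$. We replace $L$ by $L\cap v^\perp$ and repeat. Since $e\in L$, the dimension drops, and this case occurs at most $m$ times.

Otherwise let $I_0$ consist of $B$ and the indices in the infeasible subsystem. A nonzero $v\in L$ with $A_B^Tv\le0$ has $e^Tv<0$. Hence a positive multiple of any counterexample to (7) would solve that subsystem. □

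The parameter can be recovered once $x^*$ is known.

**Lemma 2.3** *Suppose that $\bar\lambda$ solves (2) and that $x_i^*$ can be evaluated when $(a_i,c_i)$ is read. In an expected number of $O(m\log n)$ passes one can find $R\ge0$ and $\lambda_R$ such that, for all $r\ge R$, the vector*
$$\lambda_r:=\lambda_R+(r-R)\bar\lambda$$
*minimizes $f_r$ and satisfies $x^*=[A^T\lambda_r-rc]_+$. For $0\le r<R$, no $\lambda$ satisfies $x^*=[A^T\lambda-rc]_+$.*

**Proof.** Use (F2) to minimize $r$ subject to
$$r\ge0,\qquad a_i^T\lambda-rc_i=x_i^*\ \ (i\in S),\qquad a_i^T\lambda-rc_i\le0\ \ (i\notin S).$$
This program is feasible by the optimality conditions for minimizing $\frac12\|x\|^2$ subject to $Ax=b$, $c^Tx\le c^Tx^*$, $x\ge0$. Let $(\lambda_R,R)$ be its solution. The vector $A^T\bar\lambda-c$ is nonpositive and vanishes on $S$, so $(\lambda_r,r)$ is feasible for $r\ge R$. Finally, $\nabla f_r(\lambda_r)=Ax^*-b=0$. □

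## 3 Subproblems with Few Columns

Our method solves instances of (4) with $m^{O(1)}$ columns. In this section we show that each costs $m^{O(1)}$ operations. We begin with an auxiliary result. Its counting argument is of the kind used for dissociated sets of minors in strongly polynomial linear programming; cf. [15, Section 4.2].

**Lemma 3.1** *Let a nonempty polyhedron be given by at most $q$ constraints in at most $q$ variables, two of which, $\theta$ and $\delta$, are nonnegative on it. With $q^{O(1)}$ operations one can find a point of the polyhedron at which $\max\{\theta^2,\delta\}$ is at most $64$ times its minimum.*

**Proof.** Write the polyhedron as $Ew=e$, $w\ge0$, with $\theta$ and $\delta$ among the coordinates. Enlarge $q\ge2$ so that it bounds both dimensions of $(E,e)$. Put $\mu(w)=\max\{\theta,\sqrt\delta\}$. Its minimum $\mu_*$ is attained, because projections of polyhedra are closed.

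Start from a vertex $w^0$ and write $\mu_k=\mu(w^k)$. If $\mu_k=0$, return $w^k$. Otherwise compute a vertex $w^{k+1}$ minimizing $\mu_k\theta+\delta$, and return $w^k$ if $\mu_{k+1}>\mu_k/2$. The optimal value of this linear program is at most $2\mu_k\mu_*$, so
$$\mu_{k+1}^2\le\max\{4\mu_*^2,\ 2\mu_k\mu_*\}. \tag{8}$$
Thus the returned point has $\mu_k\le8\mu_*$. If $\mu_*=0$, one step suffices.

Now let $\mu_*>0$, and suppose that $\mu_{k+1}\le\mu_k/2$ for $k=0,\dots,J$. Then $\mu_J\ge2\mu_*$, and (8) gives $\mu_{k+1}^2\le\mu_k\mu_J$ for $k<J$. The numbers $\rho_k=\mu_k^2/\mu_J^2$ therefore satisfy $\rho_{J-1}\ge4$ and $\rho_k\ge\rho_{k+1}^2$. By backward induction,
$$\rho_k\ge4\prod_{k<l<J}\rho_l\qquad(0\le k<J).$$
Hence any two of the $2^J$ products $\prod_{k\in Z}\rho_k$, $Z\subseteq\{0,\dots,J-1\}$, differ by a factor of at least $4$. Their $2^{2^J}$ subset sums are consequently distinct.

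By Cramer's rule, $\rho_k=F_k/H_k$, where $F_k$ and $H_k$ are, up to sign, products of at most four minors of $(E,e)$. Regard the entries of $(E,e)$ as indeterminates. Each polynomial $\prod_{k\in Z}F_k\prod_{k\notin Z}H_k$ has degree at most $4qJ$ and integer coefficients of absolute value at most $q^{4qJ}$. The subset sums of these polynomials are distinct, since their values at the given data are distinct. Counting the possible coefficient vectors gives
$$2^J\le(4qJ+1)^{q^2}\log_2\!\big(2^{J+1}q^{4qJ}+1\big).$$
Hence $J=O(q^2\log q)$, and (F1) completes the proof. □

The next proof uses an analogue of the max central path of [1].

**Proposition 3.2** *Let $G\in\mathbb R^{m\times p}$, and assume that $G^Tv\le0$ and $b^Tv\ge0$ imply $v=0$. Then the solution of (4) and a minimizer of $\varphi$ can be found with $(m+p)^{O(1)}$ operations.*

**Proof.** Let $M$ be the affine space of pairs $z=(y,s)$ with $Gy=b$ and $y-s\in\operatorname{range}G^T$. Let $M_0$ be its direction space and $M_+$ its nonnegative part, and call $\gamma(z)=y^Ts$ the gap. Every $\Delta=(\Delta y,\Delta s)\in M_0$ satisfies $\Delta y^T\Delta s=\|\Delta y\|^2$. Thus $\gamma$ is convex on $M$, and
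$$\gamma(z)+\gamma(z^0)=y^Ts^0+s^Ty^0+\|y-y^0\|^2\qquad(z,z^0\in M). \tag{9}$$
By Lemma 2.1 there is a point $z^*\in M_+$ with gap zero. It suffices to find any such point, since $y-s=G^T\lambda$ then gives $y=[G^T\lambda]_+$ and $\nabla\varphi(\lambda)=0$.

The assumption places $b$ in the interior of the cone of $G$, so there is a feasible $\hat y>0$. Taking $z^0=(\hat y,\hat y)$ in (9) shows that the functions
$$\zeta_j(g):=\max\{z_j\mid z\in M_+,\ \gamma(z)\le g\},\qquad j=1,\dots,2p,$$
are finite. They are nonnegative, nondecreasing and concave. Let $j'$ denote the coordinate complementary to $j$. The midpoint of two maximizers shows that
$$\zeta_j(g)\zeta_{j'}(g)\le4g. \tag{10}$$

Given $z^0\in M_+$ with gap $g>0$, we can do the following by linear programming.

(a) *Reduce the gap to at most $g/4$.* By (9), $\|y^*-y^0\|_\infty\le\sqrt g$. In the formula for $\gamma(z)$ given by (9), replace each $(y_i-y_i^0)^2$ by its piecewise linear interpolant on $[-\sqrt g,\sqrt g]$ with mesh $\sqrt g/p$. This overestimates $\gamma$ by at most $g/4$. Minimize the result over $M_+$ subject to $\|y-y^0\|_\infty\le\sqrt g$.

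(b) *Compute numbers $Z_j\in[\zeta_j(g),3p\,\zeta_j(g)]$.* Maximize $z_j$ over $M_+$ subject to $y^Ts^0+s^Ty^0\le2g$ and $\|y-y^0\|_\infty\le\sqrt{2g}$. By (9), this set contains all points with gap at most $g$, and its points have gap at most $3pg$. Concavity gives the upper bound.

The algorithm starts from $(y,y)$, with $y$ feasible, and stops as soon as the gap is zero. It works in phases. At the start of a phase, with gap $g_0$, compute numbers $Z_j^0$ by (b) and put $B=\{1,\dots,2p\}$. Consider the linear system
$$
\begin{aligned}
&z\in M_+,\quad \Delta\in M_0,\quad \|\Delta y\|_\infty\le\theta,\quad\delta\ge0,\\
&\max\{z_j,|\Delta_j|\}\le Z_j^0,\quad Z_j^0\max\{z_{j'},|\Delta_{j'}|\}\le\delta&&(j\in B),\\
&z_j\le2\Delta_j&&(j\notin B).
\end{aligned}\tag{11}
$$
For a complementary pair meeting $B$, both $z_jz_{j'}$ and $|\Delta_j\Delta_{j'}|$ are at most $\delta$. For any other pair, $z_jz_{j'}\le4\Delta_j\Delta_{j'}$. Every solution of (11) therefore satisfies
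$$\gamma(z)\le5p\delta+4\|\Delta y\|^2\le9p\max\{\theta^2,\delta\}. \tag{12}$$

A phase consists of $2p+1$ repetitions of the following step. If (11) is feasible, apply Lemma 3.1 to it, and adopt the resulting $z$ if its gap is smaller than the current one. Next use (a) to divide the gap by at least $10^5p^4$. Then compute new numbers $Z_j$ by (b), and delete from $B$ every $j$ with $Z_j<Z_j^0/(12p^2)$.

Call $j$ *settled at $g$* if $z_j^*>\zeta_j(g)/(4p)$. A settled index remains settled as $g$ decreases. An index settled at $g_0$ is never deleted during the phase, because $Z_j\ge z_j^*>Z_j^0/(12p^2)$. We claim that every completed phase settles a new index. This bounds the number of phases by $2p+1$ and proves the proposition.

Suppose that a completed phase settles no new index. Consider one of its steps, let $B$ be the set used in that step, and let $g>0$ be the gap at its end. Assume that
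$$\zeta_j(g)\ge Z_j^0/(36p^3)\qquad\text{for all }j\in B. \tag{13}$$
Let $z$ be the average of $2p$ maximizers defining the numbers $\zeta_j(g)$, and put $\Delta=z-z^*$. Then $\gamma(z)\le g$ and $\|\Delta y\|\le\sqrt g$, and for every $j$ we have $z_j\ge\zeta_j(g)/(2p)$ and $\max\{z_j,|\Delta_j|\}\le\zeta_j(g)$. An index $j\notin B$ is not settled, so $z_j^*\le z_j/2$.

By (10) and (13), the pair $(z,\Delta)$ solves (11) with $\theta=\sqrt g$ and $\delta=144p^3g$. Lemma 3.1 and (12) now show that the gap at the end of the step is at most
$$\frac{9p\cdot64\cdot144p^3g}{10^5p^4}<g,$$
a contradiction. So (13) fails, and by (b) the step deletes an index from $B$. This cannot happen $2p+1$ times. □

## 4 Approximate Minimization

We now apply Lemma 2.2. If $L=\{0\}$, then $x^*=0$. Otherwise we ignore the columns outside $I$ and use orthonormal coordinates in $L$. This changes neither the positive components of $x^*$ nor the kernel of $A_S$. Until Theorem 5.4 we may therefore assume that $x^*$ solves (4) with $G=A$ and that (7) holds with $L=\mathbb R^m$. We keep $n$ as an upper bound on the number of columns, and we fix $\lambda^*$ with $x^*=[A^T\lambda^*]_+$.

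Let $P\subseteq S$ be a set whose members can be recognized during a pass, and let $U$ be its complement. Define
$$Q:=A_PA_P^T,\qquad t:=\max_{i\in U}x_i^*,\qquad
\varphi_P(\lambda):=\tfrac12\lambda^TQ\lambda+\tfrac12\|[A_U^T\lambda]_+\|^2-b^T\lambda ,$$
where an empty maximum is zero. Factor $Q=CC^T$ with $C\in\mathbb R^{m\times m}$. Then $\varphi_P$ is the function $\varphi$ for the matrix $G=(C,-C,A_U)$, which has at most $3n$ columns. Since $\nabla\varphi_P(\lambda^*)=Ax^*-b=0$, the corresponding problem (4) has the solution
$$y^*=\big([C^T\lambda^*]_+,\ [-C^T\lambda^*]_+,\ x_U^*\big).$$
We call the columns of $\pm C$ and those indexed by $I_0\cap U$ the *core*. Since $C^Tv=0$ implies $A_P^Tv=0$, condition (7) shows that every submatrix of $G$ containing the core satisfies the assumption of Proposition 3.2.

Our aim is to minimize $\varphi_P$ with an error well below $t^2$, although $t$ is unknown. We use Clarkson's reweighting technique [4] in the following form.

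**Lemma 4.1** *Let the members of an index set $U'$ be recognizable during a pass. Suppose that a procedure assigns to each $W\subseteq U'$ at most $m+1$ sets of the form $\{a\mid a^Tv>\beta\}$, none of which contains a column indexed by $W$. Let $X(W)\subseteq U'$ index the columns lying in their union.*

*With an expected number of $O(m\log n)$ passes and calls of the procedure, one can find sets $W_1,\dots,W_J$ of size $O(m^3\log(2m))$, with $J$ odd, that have the following property. For every $B\subseteq U'$ with $|B|\le2m$, at least three quarters of the sets $X(W_j)$ are disjoint from $B$.*

**Proof.** The case $U'=\emptyset$ is trivial. Otherwise give every index weight $1$. Form $W$ by $O(m^3\log(2m))$ independent draws with probabilities proportional to the weights. Halfspaces in $\mathbb R^m$ have VC dimension $m+1$. By the $\varepsilon$-net theorem [12], with probability at least $1/2$, every halfspace missing the sample carries at most the fraction $1/(24m(m+1))$ of the weight.

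Accept $W$ if $X(W)$ carries at most the fraction $1/(24m)$, and in that case double the weights on $X(W)$. Stop after $J$ acceptances, where $J$ is the least odd integer with $J\ge16m\log_2n$.

If an index is doubled $k$ times, then $2^k\le n\,e^{J/(24m)}$, and so
$$k\le\log_2n+\frac J{16m}\le\frac J{8m}.$$
Thus $B$ meets at most $J/4$ of the sets $X(W_j)$.

The weights need not be stored, since they can be recomputed from the accepted halfspaces, as in [2]. Drawing a sample by reservoir sampling takes one pass, and testing it takes another. □

We first use this to estimate $t$.

**Lemma 4.2** *In an expected number of $O(m\log n)$ passes one can find a number $\tau$ and a feasible point $y$ of (4), with $m^{O(1)}$ nonzero entries, such that*
$$\frac t{2n}\le\tau\le2nt,\qquad \tfrac12\|y\|^2-\tfrac12\|y^*\|^2\le2n^2\tau^2.$$

**Proof.** For $W\subseteq U$, use Proposition 3.2 to solve (4) on the core and the columns in $W$. Let $y^W$ be the solution, extended by zeros, and let $\lambda^W$ be the corresponding minimizer. Put $\tau_W=\max_{i\in U}y_i^W$. The set $\{a\mid a^T\lambda^W>\tau_W\}$ contains no column indexed by $W$, so Lemma 4.1 applies with $U'=U$.

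Choose a basic optimal solution $\xi$ of
$$\min\ \sum_{i\in U}\xi_i\quad\text{s.t.}\quad A_U\xi=A_Ux_U^*,\ \xi\ge0.$$
Its support $B$ has at most $m$ elements, and $\sum_i\xi_i\le nt$. This vector is used only in the analysis. Call $W$ *good* if $X(W)\cap B=\emptyset$. For a good $W$ and $u=G^T\lambda^W$,
$$\sum_{i\in U}x_i^*u_i=\sum_{i\in B}\xi_iu_i\le nt\tau_W .$$
Moreover $\|y^W\|^2=b^T\lambda^W=u^Ty^*$, and $u_i\le y_i^W$ on the columns of $\pm C$. It follows that
$$0\le\tfrac12\|y^W\|^2-\tfrac12\|y^*\|^2
=u^Ty^*-\tfrac12\|y^W\|^2-\tfrac12\|y^*\|^2
\le nt\tau_W-\tfrac12(\tau_W^2+t^2).$$
Hence $t\le2n\tau_W$ and $\tau_W\le2nt$, and the objective error of $y^W$ is at most $2n^2\tau_W^2$.

Let $\tau$ be the median of the numbers $\tau_{W_j}$, and let $y$ be the shortest of the vectors $y^{W_j}$. There is a good sample with $\tau_{W_j}\le\tau$ and a good sample with $\tau_{W_j}\ge\tau$. This proves all the inequalities. □

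The next result rests on three known facts.

**(F3)** For a full-dimensional polytope $K\subseteq\mathbb R^m$, one can find a simplex $\sigma\subseteq K$ with respect to which all points of $K$ have barycentric coordinates in $[-2,2]$. This takes $m^{O(1)}$ linear optimizations over $K$; apply the barycentric spanner algorithm of [3] to $\{1\}\times K$.

**(F4)** If finitely many halfspaces intersect in a convex body $K\subseteq\mathbb R^m$, then at most $2m$ of them have an intersection of volume at most $(\alpha m)^{2m}\operatorname{vol}K$, where $\alpha$ is an absolute constant [18].

**(F5)** Given a simplex $\Sigma\subseteq\mathbb R^m$ and $0<\delta\le1/2$, Vaidya's cutting plane method [21] makes $O(m\log(m/\delta))$ queries, with $m^{O(1)}$ operations per query. Each query is answered by a halfspace whose boundary contains the query point. At the end, the points of $\Sigma$ lying in all these halfspaces have volume at most $\delta^m\operatorname{vol}\Sigma$.

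We also need the quantity
$$|a|_Q:=\sup\{a^Tv\mid v^TQv\le1\}.$$
It equals $(a^TQ^\dagger a)^{1/2}$ on the range of $Q$ and is infinite elsewhere. It is a norm on that range, and it does not increase when $P$ grows. For $i\in P$ we have $|a_i|_Q\le1$.

**Lemma 4.3** *Let $\tau>0$ and $y$ be as in Lemma 4.2, and put $\eta=\tau/(16n^2)$. In an expected number of $O(m\log n)$ passes one can find $\lambda$ such that*
$$\big|[a_i^T\lambda]_+-x_i^*\big|\le\eta\min\{1,|a_i|_Q\}\qquad\text{for all }i. \tag{14}$$

**Proof.** Put $T=2n\tau$. Let $K$ be the set of all $\lambda$ for which $u=G^T\lambda$ satisfies
$$u_i\le y_i+2T,\qquad y_i(y_i-u_i-2T)\le2T^2 \tag{15}$$
for every column $i$ of $G$. At $\lambda^*$, Lemma 4.2 and (5) give $|y_i-[u_i]_+|\le\sqrt2\,T$ and $y_i[-u_i]_+\le T^2$. Hence $\lambda^*$ satisfies (15) strictly.

We next bound the terms $\psi_i=\frac12(y_i-[u_i]_+)^2+y_i[-u_i]_+$ of (5) on $K$. Write $w=y_i-u_i$. The second inequality in (15) implies $\min\{y_i,w\}<3T$. There are three cases.

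(a) If $u_i\ge y_i$, then $\psi_i\le2T^2$.

(b) If $0\le u_i<y_i$, then $0<w\le y_i$, so $\psi_i=w^2/2\le\frac92T^2$.

(c) If $u_i<0$, then $y_i<w$, so $\psi_i\le y_iw\le2Ty_i+2T^2\le8T^2$.

Summing and using $\|y\|\ge\|y^*\|$, we obtain
$$\varphi_P(\lambda)-\min\varphi_P\le24nT^2\qquad(\lambda\in K). \tag{16}$$

We now enclose $K$ in a simplex of comparable volume. Let $U'=\{i\in U\mid y_i=0\}$. For $i\in U'$, condition (15) reads $a_i^T\lambda\le2T$. For $W\subseteq U'$, define $K(W)\supseteq K$ by imposing (15) only on the core, the support of $y$, and $W$. A recession direction $v$ of $K(W)$ has nonpositive products with the core columns and satisfies $b^Tv=y^TG^Tv\ge0$. Thus $v=0$, and $K(W)$ is bounded.

Let $\sigma(W)\subseteq K(W)$ be given by (F3). Apply Lemma 4.1 to the sets $\{a\mid a^Tv>2T\}$, where $v$ runs through the vertices of $\sigma(W)$. For at least one of the resulting samples, $\sigma(W_j)$ lies in all the halfspaces that (F4) selects for $K$. So the simplex $\sigma$ of least volume among the $\sigma(W_j)$ satisfies $\operatorname{vol}\sigma\le(\alpha m)^{2m}\operatorname{vol}K$. The points whose barycentric coordinates with respect to $\sigma$ are at least $-2$ form a simplex $\Sigma\supseteq K$, and
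$$\operatorname{vol}\Sigma\le\Gamma^m\operatorname{vol}K,\qquad\Gamma:=(2m+3)(\alpha m)^2.$$

Put $\varepsilon=\eta^2/(96nT^2)=n^{-O(1)}$ and $K'=\lambda^*+\varepsilon(K-\lambda^*)$. By (16) and convexity, $\varphi_P-\min\varphi_P\le\eta^2/4$ on $K'$.

Run (F5) on $\Sigma$ with $\delta=\varepsilon/(2\Gamma)$. At a query point $\lambda$, evaluate $\varphi_P$ and its gradient in one pass. Stop if the gradient vanishes, and otherwise answer with $\{v\mid\nabla\varphi_P(\lambda)^T(v-\lambda)\le0\}$. This takes $O(m\log n)$ passes. Since $\operatorname{vol}K'>\delta^m\operatorname{vol}\Sigma$, either a minimizer is found or some query cuts off a point of $K'$. In both cases the best query point $\lambda$ satisfies $\varphi_P(\lambda)-\min\varphi_P\le\eta^2/4$.

By (6), $\|[G^T\lambda]_+-y^*\|\le\eta/\sqrt2$. The coordinates in $U$ bound the left-hand side of (14) by $\eta$ for $i\in U$. The coordinates belonging to $\pm C$ give $\|C^T(\lambda-\lambda^*)\|\le\eta$, and hence the bound $\eta|a_i|_Q$ for all $i$. As $|a_i|_Q\le1$ on $P$, this proves (14). □

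## 5 Active Set Method

We can now state the method for the reduced problem. Its matrices $Q_k$ have the form $ADA^T$ of the generalized Hessians in [13], and its last step solves a Newton equation.

**Algorithm 5.1** *(Active set method)*

(S.0) Set $P_0:=\emptyset$ and $k:=0$.

(S.1) Form $Q_k:=A_{P_k}A_{P_k}^T$, and compute $\tau_k$ by Lemma 4.2 with $P=P_k$.

(S.2) If $\tau_k=0$, solve $Q_k\lambda=b$ and STOP. The output is $x_i=a_i^T\lambda$ for $i\in P_k$ and $x_i=0$ otherwise.

(S.3) Put $\eta_k:=\tau_k/(16n^2)$, and compute $\lambda^k$ by Lemma 4.3.

(S.4) With $\omega_i^k:=\min\{1,|a_i|_{Q_k}\}$, set
$$P_{k+1}:=\{i\mid a_i^T\lambda^k>2\eta_k\omega_i^k\}.$$
Set $k\leftarrow k+1$ and go to (S.1).

The set $P_{k+1}$ is not stored as a list. It is represented by $(\lambda^k,\eta_k,Q_k)$, which consists of $O(m^2)$ numbers. We write $t_k:=\max_{i\notin P_k}x_i^*$.

**Lemma 5.2** *Algorithm 5.1 is well defined, and if it stops, its output is $x^*$. If it does not stop in iteration $k$, then $P_k\subseteq P_{k+1}\subseteq S$ and*
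$$\{i\mid x_i^*>3\eta_k\omega_i^k\}\subseteq P_{k+1}\subseteq\{i\mid x_i^*>\eta_k\omega_i^k\}, \tag{17}$$
$$t_{k+1}\le3\eta_k<t_k/n. \tag{18}$$

**Proof.** If $P_k\subseteq S$, then Lemmas 4.2 and 4.3 apply, and (14) gives (17). In particular $P_{k+1}\subseteq S$, so the algorithm is well defined by induction. Since $\omega_i^k\le1$ and $\eta_k\le t_k/(8n)$, we obtain (18).

The inclusion $P_0\subseteq P_1$ is trivial. If $P_{k-1}\subseteq P_k$, then $\omega_i^k\le\omega_i^{k-1}$. Also
$$3\eta_k\le\frac{3t_k}{8n}\le\frac{9\eta_{k-1}}{8n}\le\eta_{k-1}.$$
Applying (17) for $k-1$ and for $k$ gives $P_k\subseteq P_{k+1}$.

Finally, $\tau_k=0$ implies $t_k=0$, so $P_k=S$ and $Q_k\lambda^*=b$. Every solution of $Q_k\lambda=b$ then satisfies $A_S^T\lambda=A_S^T\lambda^*=x_S^*$. □

The positive components of $x^*$ may have $|S|$ different orders of magnitude, even when $\kappa^*(A_S)=1$. Thus (18) alone does not give a useful bound in terms of $\kappa^*$. The factors $\omega_i^k$ in (S.4) provide it.

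**Theorem 5.3** *For every outcome of the random choices, the number $N$ of executions of (S.4) satisfies*
$$N\le\min\big\{\,m\,(2+\log_n\kappa(A_S)),\ \ m^2\,(3+2\log_n\kappa^*(A_S))\,\big\}.$$

**Proof.** For $k<N$, choose $h_k\notin P_k$ with $x_{h_k}^*=t_k>0$. By (18), $h_k\in P_{k+1}$.

Fix positive numbers $d_i$, $i\in S$. Put $\bar a_i=d_ia_i$, let $\kappa$ be the circuit imbalance of these columns, and define
$$\nu_i:=\bar a_i^T\lambda^*=d_ix_i^*>0.$$
If one of these columns is a combination of other, linearly independent ones, then the relation has minimal support. Its coefficients therefore have absolute value at most $\kappa$.

We first show that all $\nu_i$ lie in at most $m$ intervals of the form $[\rho,m\kappa\rho]$. Scan $S$ in order of increasing $\nu_i$, and select each column that is independent of those already selected. Just after $i$ has been scanned, let $\rho$ be the value of the last selected column. Then $\rho\le\nu_i$. Moreover $\bar a_i$ is a combination of at most $m$ selected columns, each of value at most $\rho$, so $\nu_i\le m\kappa\rho$. At most $m$ columns are selected, which proves the assertion.

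Take first $d_i=1$ for all $i$. Then $\nu_{h_k}=t_k$. By (18) and $m\le n$, each interval contains at most $2+\log_n\kappa$ of the numbers $t_k$. This is the first bound.

Now let the $d_i$ be arbitrary, and put $\ell=2+\lceil2\log_n\kappa\rceil$, so that $n^\ell\ge m^2\kappa^2$. Fix one interval $[\rho,m\kappa\rho]$ and one residue class modulo $\ell$. Consider the iterations $k$ in this class for which $\nu_{h_k}$ lies in this interval. We claim that their columns $\bar a_{h_k}$ are linearly independent.

Suppose not, and let $k$ be the first of these iterations at which a dependence occurs. Then
$$\bar a_{h_k}=\sum_j\beta_j\bar a_{h_j},\qquad|\beta_j|\le\kappa,$$
where $j$ runs over at most $m$ earlier iterations of the family. Each satisfies $j\le k-\ell\le k-2$, so $h_j\in P_{k-1}$ and
$$|\bar a_{h_j}|_{Q_{k-1}}\le d_{h_j}=\frac{\nu_{h_j}}{t_j}\le\frac{m\kappa\rho}{t_{k-\ell}}.$$
The triangle inequality gives $|\bar a_{h_k}|_{Q_{k-1}}\le m^2\kappa^2\rho/t_{k-\ell}$.

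On the other hand, $h_k\notin P_k$, so (17) yields $x^*_{h_k}\le3\eta_{k-1}|a_{h_k}|_{Q_{k-1}}$. By (18), $3\eta_{k-1}<t_{k-\ell}/n^\ell$. Multiplying the former inequality by $d_{h_k}$, we obtain
$$\rho\le\nu_{h_k}\le3\eta_{k-1}|\bar a_{h_k}|_{Q_{k-1}}<\frac{m^2\kappa^2}{n^\ell}\,\rho\le\rho,$$
a contradiction.

Each family thus has at most $m$ members, and there are at most $m\ell$ families. Hence $N\le m^2\ell\le m^2(3+2\log_n\kappa)$. The algorithm does not depend on the $d_i$, so we may take the infimum over them. □

We return to the original program and collect the results.

**Theorem 5.4** *Let $n\ge\max\{m,2\}$, and assume that (1) has a solution. In the real arithmetic model of Section 1, a randomized algorithm whose output is always correct computes $R\ge0$ and $\lambda_R,\bar\lambda\in\mathbb R^m$ with the following properties.*

*(a) For every $r\ge R$, the vector $\lambda_r=\lambda_R+(r-R)\bar\lambda$ minimizes $f_r$, and $[A^T\lambda_r-rc]_+$ is the minimum norm solution of (1). No parameter $0\le r<R$ admits such a representation.*

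*(b) The expected number of passes is*
$$O\big(\min\{m^2\log(n\kappa(A_S)),\ m^3\log(n\kappa^*(A_S))\}\big).$$

*(c) The algorithm stores $(m\log n)^{O(1)}$ numbers. Each pass, together with the computation before the next one, takes $n\,(m\log n)^{O(1)}$ operations.*

**Proof.** Apply Lemma 2.2, Algorithm 5.1 and Lemma 2.3 in this order. By Lemma 5.2, the output of Algorithm 5.1 allows $x_i^*$ to be evaluated during a pass. Lemma 2.3 then gives (a).

Lemmas 2.2 and 2.3 take $O(m^2\log n)$ passes in expectation. Conditional on the earlier random choices, each iteration of Algorithm 5.1 takes $O(m\log n)$ passes in expectation. Theorem 5.3 now gives (b).

At any time we store $(m\log n)^{O(1)}$ vectors of length $O(m)$, together with the workspace of one small subproblem. The membership tests, weights and sample updates for one column cost $(m\log n)^{O(1)}$ operations. The work between two passes has the same order, by (F1)–(F3), (F5) and Proposition 3.2. This proves (c). □

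The scaling invariance of the second bound has the following consequence.

**Corollary 5.5** *Under the assumptions of Theorem 5.4, let a weight $w_i>0$ be given with each column. The solution of (1) that minimizes $\sum_iw_ix_i^2$ can be found in an expected number of $O(m^3\log(n\kappa^*(A)))$ passes, with the storage and work stated in Theorem 5.4(c).*

**Proof.** Apply Theorem 5.4 to the pairs $(a_i,c_i)/\sqrt{w_i}$. Scaling the columns does not change $\kappa^*(A)$, and passing to a submatrix does not increase it. □

## 6 Concluding Remarks

Theorem 5.4 replaces the local termination statement of [13] by a global bound for all solvable linear programs, and it computes the parameter whose choice was left open there. If $x^*$ is a vertex, degenerate or not, then $\kappa(A_S)=1$ and $O(m^2\log n)$ passes suffice in expectation. If $A$ has entries in $\{0,\pm1\}$, Hadamard's inequality turns (3) into $O(m^2\log n+m^3\log(2m))$ for arbitrary real $b$ and $c$. This is polynomial in $m$ even when $n$ is exponential in $m$.

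Our bounds concern a new algorithm and say nothing about the iteration count of the method in [13]. A pass of our method may also cost more than a Newton iteration, by a factor polynomial in $m$ and $\log n$. We count exact real operations and do not bound the bit length of intermediate numbers. Finally, we do not know whether the dependence on $\kappa^*(A_S)$, or the use of random sampling, can be removed while keeping the bounds of Theorem 5.4(c).
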